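# A Sharp Majority Rule for Functional Linear Structural Equation Models with Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic variants used as instruments for an imaging exposure may also affect the outcome directly. Li, Fan, Li and Zhu (2026) identify the first $R$ coefficients of the functional effect in this setting, after discarding the remaining ones. We study the untruncated model and determine the size of its identified set. Suppose that there are $L$ instruments with independent random effect profiles, that at most $s$ are invalid, and that $m=L-2s$. For every reproducing kernel Hilbert space and every spectrum, we give a sufficient and a necessary condition on $m$ for identification of the whole effect to a prescribed accuracy. The conditions agree up to constants and an arbitrarily small relative change in $m$. If the singular values decay as $k^{-p}$, the largest identified set has diameter of exact order $\min\{1,L/m^{p+1}\}$. If they decay as $\exp(-\alpha k^\gamma)$, identification has a sharp threshold at $m\sim\{(\gamma+1)\log L/\alpha\}^{1/\gamma}$. When direct effects are independent of the profiles, a vanishing fraction of valid instruments suffices. We also give an estimator that is minimax up to a logarithmic factor under polynomial decay and a positive fraction of invalid instruments.

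## 1 Introduction

This paper determines how many valid instruments are needed to identify the causal effect of an image on a clinical outcome. In imaging genetics, each variant shifts the image by a function, which we call its *profile*. A valid variant reveals the inner product of its profile with the causal effect. An invalid variant may report any number, and the analyst does not know which variants are invalid.

Li et al. (2026) introduced the functional linear structural equation model (FLSEM) for this problem. Their Theorem 1 characterizes uniqueness in the moment equations truncated to $R$ basis coefficients. Their Corollary 1 deduces uniqueness when fewer than $U\le(L-R+1)/2$ of the $L$ instruments are invalid. In terms of $s=U-1$ and the *margin* $m=L-2s$, this condition is $m\ge R+1$.

Since $R$ can grow with $m$, one might expect any diverging margin to identify a smooth effect in the limit. We show that this is false. A competing solution can rely on any of the $\binom Lm$ subsets of $m$ instruments, and the worst subset amplifies the discarded remainder. The correct condition weighs the number of subsets against the decay of the spectrum.

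The contributions are the following.

**(C1)** We obtain a two-sided majority rule for the entire functional effect (Theorem 1). It holds for all $1\le m\le L$. It requires no truncation, no decay condition, and no alignment between the kernel and the covariance of the profiles.

**(C2)** We derive the exact order of the identified set under polynomial decay (Corollary 1) and the exact threshold constant under exponential decay (Corollary 2).

**(C3)** We remove the majority requirement when direct effects are independent of the profiles (Theorem 2). Under polynomial decay, any number of valid instruments of larger order than $L^{1/(p+1)}$ is enough.

**(C4)** We give finite-sample upper and lower bounds that allow estimated profiles and arbitrarily small direct effects (Theorem 3).

### 1.1 Related Work

For a scalar exposure, Kang et al. (2016) and Guo et al. (2018) established the majority and plurality rules. For $R$ exposures, Liang et al. (2022) showed that $m\ge R$ suffices when every $R$ instruments are jointly relevant. Mei et al. (2026) relaxed this rank condition. They also proved that $R+1$ valid instruments suffice when the coefficients are drawn from continuous laws. Penn et al. (2024) study partial identification with a budget of invalid instruments, and Halder et al. (2025) describe the linear functionals that survive sparse corruption exactly. These works treat finite-dimensional effects. Wang et al. (2026) consider invalid instruments when the image is the response.

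When $s=0$, our problem concerns a single random section of an ellipsoid. Hinrichs et al. (2021) obtained the order $m^{-p}$ in that case. See Guédon et al. (2026) and Mourtada (2026) for general convex bodies. Invalid instruments lead instead to the largest of $\binom Lm$ dependent sections. The nearest finite-dimensional question concerns least singular values over all row submatrices (Wang, 2014; Shmalo, 2026). We know of no earlier matching bounds for the largest section.

Several tools are borrowed. Proposition 1 uses standard distance and list-size arguments from coding theory. The upper bound in Theorem 1 is a smoothed Kac–Rice calculation, related to the connection between random determinants and ellipsoids in Kabluchko and Zaporozhets (2014). The lower bound adapts the planting and resampling proof by Mossel et al. (2022) of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021). Our confidence set follows the searching idea of Guo (2023). Its lower bound uses Fourier matching, as in Cai and Jin (2010) and Kotekal and Gao (2025).

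Section 2 gives the identifiability results. Sections 3 and 4 define and analyze the estimator, and Section 5 discusses limitations. The appendices contain all proofs.

## 2 Identifiability Conditions for FLSEM

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathcal T)$, and let $|\cdot|$ denote the Euclidean norm. The linear FLSEM with $L$ candidate instruments is

$$
Y_i=X_i^\top\beta+\langle Z_i,B\rangle+\epsilon_i,\qquad Z_i=\sum_{\ell=1}^LX_{i\ell}C_\ell+E_i .
$$

The errors have mean zero given $X_i$ and may be correlated with each other. If $\mathbb E(X_iX_i^\top)$ is invertible, the law of the data determines the profiles $C_\ell$ and the reduced-form coefficients

$$
\Gamma_\ell=\beta_\ell+\langle C_\ell,B\rangle,\qquad \ell=1,\dots,L. \tag{1}
$$

We assume that $\beta$ has at most $s$ nonzero entries. We also assume that $B$ belongs to $\mathcal B=\{K^{1/2}F:\|F\|_2\le1\}$, the unit ball of a reproducing kernel Hilbert space with compact kernel operator $K$. The identified set is

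$$
\Theta(\Gamma)=\big\{B'\in\mathcal B:\ \Gamma_\ell=\langle C_\ell,B'\rangle\text{ for at least }L-s\text{ indices }\ell\big\}.
$$

Indeed, each $B'$ in this set reproduces the data with $\beta'_\ell=\Gamma_\ell-\langle C_\ell,B'\rangle$ and $\epsilon_i'=\epsilon_i+\langle E_i,B-B'\rangle$.

### 2.1 Identifiability Condition for General Profiles

For a continuous seminorm $\|\cdot\|$, define

$$
\rho_j=\sup\big\{\|h\|:\ h\in\mathcal B,\ \langle C_\ell,h\rangle=0\text{ for at least }j\text{ indices }\ell\big\}.
$$

**Proposition 1.** *The following hold for arbitrary profiles.*

*(a) If $m=L-2s\ge1$, then $\sup_\Gamma\operatorname{diam}\Theta(\Gamma)=2\rho_m$. If $h\in\mathcal B$ is orthogonal to $m$ profiles, some $\Theta(\Gamma)$ contains both $h$ and $-h$.*

*(b) If $N$ is an integer with $N(L-s)>L$, every $\Theta(\Gamma)$ is covered by $N-1$ balls of radius $2\rho_j$, where $j=\lceil\{N(L-s)-L\}/\binom N2\rceil$.*

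The problem is therefore to determine $\rho_m$.

### 2.2 Identifiability Condition for Random Profiles

We regard the profiles as draws from a population of variants. Put $\Sigma=\mathbb E(C_1\otimes C_1)$. Unless stated otherwise, we use the prediction seminorm $\|h\|_\Sigma=\langle\Sigma h,h\rangle^{1/2}$. If $\Sigma$ is injective, compactness of $\mathcal B$ makes convergence in this seminorm equivalent to $L^2$ convergence on $\mathcal B$.

**Assumption 1.** The profiles are independent and identically distributed, with $\mathbb E\|C_1\|_2^2<\infty$. There is $\kappa\ge1$ with the following property. For $k\le4$ and any $\Sigma$-orthonormal $h_1,\dots,h_k$, the vector $(\langle C_1,h_i\rangle)_{i\le k}$ has a density satisfying $f(z)\le\kappa(1+|z|)^{-5}$. For $k=1$, also $f\ge1/\kappa$ on $[-1/\kappa,1/\kappa]$.

Every centered Gaussian law satisfies this assumption with an absolute $\kappa$. So does every centered Student process with a fixed number of at least four degrees of freedom, with $\kappa$ depending on that number. Independence of the basis scores is not required.

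Let $\mu_1^2\ge\mu_2^2\ge\cdots$ be the eigenvalues of $K^{1/2}\Sigma K^{1/2}$, with orthonormal eigenfunctions $F_k$, and suppose $\mu_1>0$. For $\mu_k>0$, the functions $\varphi_k=K^{1/2}F_k/\mu_k$ are $\Sigma$-orthonormal. Write $b_k(h)=\langle\Sigma h,\varphi_k\rangle$ for the corresponding coefficients. For an accuracy $\delta>0$, define

$$
w_k(\delta)=\min\Big\{1,\frac{\mu_k^2}{\delta^2}\Big\},\qquad
e_j(\delta)=\sum_{k_1<\dots<k_j}w_{k_1}(\delta)\cdots w_{k_j}(\delta),\qquad
\Phi_j(\delta)=e_{j+1}(\delta)^{1/(2j)},
$$

with $e_0=1$. Our main result compares $\Phi_m(\delta)$ with the relative margin $m/L$.

**Theorem 1.** *Suppose Assumption 1 holds and let $\eta\in(0,1)$. There is $c>0$, depending only on $\kappa$ and $\eta$, such that the following hold for all $1\le m\le L$ and $\delta>0$.*

*(a) If $\Phi_m(\delta)\le c\,m/L$, then $\rho_m\le\delta$ with probability at least $1-\eta^m$.*

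*(b) Let $M=\lfloor(1+\eta)m\rfloor$ and $\delta\le\mu_1$. If $\Phi_M(\delta)\ge c^{-1}m/L$, then, with probability at least $1-\eta$, some $h\in\mathcal B$ is orthogonal to $m$ profiles and has $b_1(h)\ge c\delta$. In particular, $\rho_m\ge c\delta$.*

The event in (a) does not involve $\beta$, so the invalid instruments and their direct effects may be chosen after the profiles are seen. Part (b) shows that the ambiguity is present even in the first coefficient. Both conclusions are unchanged if each profile is multiplied by an arbitrary nonzero scalar.

If exactly $R$ singular values are nonzero, then $\Phi_m\equiv0$ if and only if $m\ge R$. Thus (a) includes, under Assumption 1, the finite-dimensional majority rules of Li et al. (2026) and Liang et al. (2022).

We next consider infinite spectra. The notation $\asymp_P$ means that the ratio and its reciprocal are bounded in probability, uniformly over $1\le m\le L$.

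**Corollary 1.** *Suppose Assumption 1 holds and $\mu_k\asymp k^{-p}$ with $p>1/2$. Then*

$$
\rho_m\asymp_P\delta_*:=\min\{1,\ L/m^{p+1}\}.
$$

*Hence $\rho_m\to0$ in probability if and only if $m/L^{1/(p+1)}\to\infty$. Suppose further that $K$ and $\Sigma$ are diagonal in a common basis, with eigenvalues of orders $k^{-2r}$ and $k^{-2a}$, where $r>0$ and $p=a+r$. Then $\rho_m$ computed in the $L^2$ norm satisfies $\rho_m\asymp_P\delta_*^{r/p}$.*

The accuracy $\delta_*$ corresponds to about $m(m/L)^{1/p}$ coefficients, whereas the truncated equations suggest about $m$.

For an example, take $p>6$, $m\asymp L^{1/(p+1)}$ and $R=m-1$, so that $U=(L-R+1)/2$. Uniformly over $\mathcal B$, the truncation remainder in (1) has Euclidean norm $O_P(L^{1/2}R^{1/2-p})=o_P(R^{-2})$. Both the approximation condition and the counting condition of Li et al. (2026) therefore hold in probability. Nevertheless, the proof of Corollary 1 produces two solutions of (1) whose first coefficients differ by a constant order.

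**Corollary 2.** *Suppose Assumption 1 holds and $\log(1/\mu_k)\sim\alpha k^\gamma$ with $\alpha,\gamma>0$. Let $m\to\infty$ and $(\log L)/(\alpha m^\gamma)\to\lambda\in[0,\infty]$.*

*(a) If $\lambda>1/(\gamma+1)$, then $1/\rho_m=O_P(1)$.*

*(b) If $\lambda<1/(\gamma+1)$, then $\log(1/\rho_m)/(\alpha m^\gamma)\to x_\lambda^\gamma$ in probability, where $x_\lambda\in(0,1]$ is the unique solution of $\int_x^1(y^\gamma-x^\gamma)\,dy=\lambda$.*

The critical margin is thus $\{(\gamma+1)\log L/\alpha\}^{1/\gamma}$.

These bounds also apply without a majority. Suppose a fixed fraction $\pi>0$ of the instruments is known to be valid and $\mu_k\asymp k^{-p}$. Proposition 1(b) then confines every identified set to $\lfloor1/\pi\rfloor$ balls of radius $O_P(L^{-p})$. A single ball suffices if the direct effects cannot depend on the profiles.

**Theorem 2.** *Suppose Assumption 1 holds, let $v=L-s\ge1$, and let $\eta\in(0,1)$. Let $\beta$ have at most $s$ nonzero entries and be fixed or independent of the profiles. There is $c=c(\kappa,\eta)>0$ such that, if $e_v(\delta)^{1/(2v)}\le c\,v/L$, then with probability at least $1-\eta^v$,*

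$$
\sup_{B\in\mathcal B}\ \sup_{B'\in\Theta(\Gamma)}\|B'-B\|_\Sigma\le\delta ,
$$

*where $\Gamma$ is given by (1). If $\mu_k\asymp k^{-p}$, the left side is $O_P(\min\{1,L/v^{p+1}\})$. This order cannot be improved uniformly over $\beta$.*

## 3 Estimation

We estimate $B$ in two steps. First, regress $Y_i$ and $Z_i$ on $X_i$ by least squares to obtain $\widehat\Gamma_\ell$ and $\widehat C_\ell$. Second, form

$$
\widehat\Theta=\big\{B'\in\mathcal B:\ |\widehat\Gamma_\ell-\langle\widehat C_\ell,B'\rangle|\le\tau_n\text{ for at least }L-s\text{ indices}\big\},\qquad
\tau_n=4\sqrt{\frac{\kappa\log(2L/\eta)}n}.
$$

Take $\widehat B$ to be any element of $\widehat\Theta$, or zero if the set is empty. The procedure needs no truncation level and does not have to classify the instruments correctly.

## 4 Theoretical Properties

**Assumption 2.** The design matrix $\mathbf X$ is fixed, the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[1/\kappa,\kappa]$, and $\|K\|_{op}\le1$. Put $\nu_i=\epsilon_i+\langle E_i,B\rangle$. Given the profiles, the pairs $(\nu_i,E_i)$ are independent copies of a centered Gaussian pair with $\mathbb E\nu_i^2\le1$ and $\mathbb E\|E_i\|_2^2\le1$.

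**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\mu_k\asymp k^{-p}$, and $m=L-2s\ge1$. For $\eta\in(0,1)$ there are $c,A>0$, independent of $n,L,s$, such that the following hold with probability at least $1-\eta$ over the profiles.*

*(a) For every admissible $B$, $\beta$ and error law, with conditional probability at least $1-\eta$, we have $\Theta(\Gamma)\subseteq\widehat\Theta$ and*

$$
\operatorname{diam}\widehat\Theta\le A\min\Big\{1,\ \frac Lm\Big(m^{-p}+\sqrt{\frac{\log(2L)}n}\Big)\Big\}.
$$

*(b) If $s\ge\max\{2,\eta L\}$, then for every estimator $\widetilde B$ there are admissible $B$, $\beta$ and an error law under which, with conditional probability at least $1/4$,*

$$
\|\widetilde B-B\|_\Sigma\ge c\min\Big\{1,\ \frac Lm\Big(m^{-p}+\frac1{\sqrt{n\log(2m)}}\Big)\Big\}.
$$

The bounds differ by a factor of order at most $\log(2L)$. They have the same order when $n\ge m^{2p}\log(2L)$.

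## 5 Discussion

For a functional exposure, the required margin of valid instruments grows with the total number of candidates. It grows as a power of $L$ under polynomial decay and as a power of $\log L$ under exponential decay.

The sharp bounds use independent random profiles; only Proposition 1 covers arbitrary ones. We have not removed the factor $1+\eta$ from Theorem 1(b), although it causes no loss in either corollary. Theorem 3 requires $n\ge L$ and leaves a logarithmic gap. Computing $\widehat\Theta$ involves a search over subsets, and we make no claim of computational efficiency.

## Appendix A. Proofs of the Main Theorems

The letters $A$ and $c$ denote positive constants that may change between occurrences. They depend only on $\kappa$, $\eta$ and, when decay is assumed, the constants in that assumption. The lemmas are proved in Appendix B.

Put $g_{\ell k}=\langle C_\ell,\varphi_k\rangle$. The map $h\mapsto b(h)$ takes $\mathcal B$ onto the ellipsoid $\sum_kb_k^2/\mu_k^2\le1$, and $\|h\|_\Sigma=|b(h)|$. Almost surely, $K^{1/2}C_\ell$ lies in the closed span of the $F_k$ with $\mu_k>0$. Hence $\langle C_\ell,h\rangle=\sum_kg_{\ell k}b_k(h)$ for all $h\in\mathcal B$.

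**Proof of Proposition 1.** If $B_1,B_2\in\Theta(\Gamma)$, then $(B_1-B_2)/2\in\mathcal B$ is orthogonal to at least $m$ profiles. Conversely, let $h\in\mathcal B$ be orthogonal to $m$ profiles. Set $\Gamma_\ell=0$ on these indices. Set $\Gamma_\ell=\langle C_\ell,h\rangle$ on $s$ of the other indices and $\Gamma_\ell=-\langle C_\ell,h\rangle$ on the remaining $s$. Then $\pm h\in\Theta(\Gamma)$, which proves (a).

Given $N$ elements of $\Theta(\Gamma)$, choose for each a set $S_i$ of $L-s$ equations that it satisfies. Since $L\ge N(L-s)-\sum_{i<i'}|S_i\cap S_{i'}|$, two of these sets share at least $j$ indices. A maximal family with pairwise distances greater than $2\rho_j$ thus has at most $N-1$ members. This proves (b). ∎

**Proof of Theorem 1.** Write $\Psi_k(t)=\sum_{j=0}^ke_j(\delta)t^{2(k-j)}$. We claim that, for fixed $y\in\mathbb R^L$ and $\tau\ge0$,

$$
\mathbb P\Big(\exists h\in2\mathcal B:\ \delta<\|h\|_\Sigma\le2\delta,\ |\langle C_\ell,h\rangle-y_\ell|\le\tau\text{ for }m\text{ indices}\Big)\le\Big(\frac{AL}m\Big)^m\Psi_k(\tau/\delta)^{1/2}. \tag{2}
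$$

Here $k=m$, and $k=m+1$ is also allowed when $y=0$.

For such an $h$, the vector $u=b(h)/\delta$ satisfies $|u|>1$ and

$$
\sum_iu_i^2/w_i\le|u|^2+\sum_ib_i(h)^2/\mu_i^2\le8 .
$$

Fix $\tau'>\tau$. Every sufficiently long finite truncation of $u$ satisfies these two inequalities, and it satisfies the $m$ equations with target $y/\delta$ and tolerance $\tau'/\delta$. Apply Lemma 2 in dimension $d$ to each of the $\binom Lm\le(eL/m)^m$ subsets. The resulting events increase with $d$, and truncation only decreases each $e_j$. Letting $d$ increase and then $\tau'\downarrow\tau$ proves (2).

If $\rho_m>\delta$, rescaling gives the event in (2) with $y=0$ and $\tau=0$. Since $\Psi_{m+1}(0)=e_{m+1}(\delta)$,

$$
\mathbb P(\rho_m>\delta)\le\{AL\,\Phi_m(\delta)/m\}^m .
$$

This proves (a).

For (b), retain enough coordinates that $W=\operatorname{diag}(w_1,\dots,w_d)$ has $e_{M+1}(W)\ge\{m/(2cL)\}^{2M}$. We have $w_1=1$. Take $D$ from Lemma 3. Apply that lemma if $\operatorname{tr}W>Dm$, and apply Lemma 4 otherwise. For small $c$, with probability at least $1-\eta$, some $m$ of the vectors $(g_{\ell k})_{k\le d}$ form a matrix $G$ with $V^0_{11}(G)\ge\varepsilon$, where $\varepsilon=\varepsilon(\kappa,\eta)>0$.

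Let $u$ be the first column of $V^0(G)$ divided by $V^0_{11}(G)^{1/2}$. The definition of $V^0$ gives $Gu=0$, $u^\top W^{-1}u=1$ and $u_1\ge\sqrt\varepsilon$. Since $\delta^2w_k\le\mu_k^2$, the function $h=\delta\sum_ku_k\varphi_k$ has the required properties. ∎

**Proof of Corollary 1.** For $j\ge1$, take $z=j^{2p}$ in

$$
e_j(\delta)\le(z\delta^2)^{-j}\prod_i(1+z\mu_i^2)\le(z\delta^2)^{-j}\exp(Az^{1/(2p)}).
$$

This gives $e_j(\delta)\le(Aj^{-p}/\delta)^{2j}$. Since $(k/j)^j\le e^k$ for $j\le k$,

$$
\Psi_k(\tau/\delta)\le\{A(k^{-p}+\tau)/\delta\}^{2k}. \tag{3}
$$

Fix $\tau\ge0$ and insert (3) into (2), with $y=0$ and $k=m$. After rescaling, we obtain with probability at least $1-\eta^m$ that

$$
\sup\big\{\|h\|_\Sigma:\ h\in\mathcal B,\ |\langle C_\ell,h\rangle|\le\tau\text{ for }m\text{ indices}\big\}\le A\frac Lm(m^{-p}+\tau). \tag{4}
$$

Together with $\rho_m\le\mu_1$, this proves the upper bound.

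For the lower bound, take $c$ from Theorem 1 and an integer $N\ge c^{-2}$. Set

$$
\delta=\min\{\mu_1,\ (L/m)\mu_{NM+1}\}. \tag{5}
$$

Then $w_1=1$ and $w_{NM+1}\ge(m/L)^2$. Therefore

$$
e_{M+1}(\delta)\ge\binom{NM}M(m/L)^{2M}\ge\{m/(cL)\}^{2M}.
$$

Theorem 1(b) applies, and $\delta\asymp\delta_*$.

In the diagonal case, Hölder's inequality gives $\|h\|_2\le A\|h\|_\Sigma^{r/p}$ on $\mathcal B$. For the reverse bound, put $R=\lceil\delta_*^{-1/p}\rceil\le m$ and restrict $K$ to the basis functions of index at least $R$. The new singular values have order $(R+k)^{-p}$, so (5) is again of order $\delta_*$. The resulting $h$ satisfies $\|h\|_2\ge cR^a\|h\|_\Sigma\ge c\delta_*^{r/p}$. ∎

**Proof of Corollary 2.** Fix $x\ge0$ and put $\delta=\min\{\mu_1,e^{-\alpha(xm)^\gamma}\}$. We have

$$
\prod_{k\le j+1}w_k\le e_{j+1}(\delta)\le\prod_{k\le j+1}\sum_{i\ge k}w_i .
$$

Also $\sum_iw_i=O(m)$ and $\log\sum_{i\ge k}\mu_i^2\sim-2\alpha k^\gamma$. Consequently, uniformly for $k\le2m+1$, both $\log w_k$ and $\log\sum_{i\ge k}w_i$ equal $-2\alpha\{k^\gamma-(xm)^\gamma\}_++o(m^\gamma)$. If $j/m\to z\in[1,2)$, it follows that

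$$
\frac{\log\{1/\Phi_j(\delta)\}}{\alpha m^\gamma}\longrightarrow I_z(x):=\frac1z\int_0^z(y^\gamma-x^\gamma)_+\,dy .
$$

Moreover, $\log(L/m)/(\alpha m^\gamma)\to\lambda$. Thus Theorem 1(a) eventually applies if $I_1(x)>\lambda$. If $I_1(x)<\lambda$, continuity in $z$ shows that Theorem 1(b) eventually applies for each sufficiently small fixed $\eta$.

The function $I_1$ decreases continuously and strictly from $1/(\gamma+1)$ to $0$ on $[0,1]$. Taking $x=0$ proves (a). Taking $x$ on either side of $x_\lambda$ proves (b) when $\lambda>0$. When $\lambda=0$, take $x\uparrow1$ and use the bound $\rho_m\ge\mu_{m+1}$, which follows by counting dimensions. ∎

**Proof of Theorem 2.** Condition on $\beta$. If $B'\in\Theta(\Gamma)$, then $h=B'-B\in2\mathcal B$ satisfies $\langle C_\ell,h\rangle=\beta_\ell$ for at least $v$ indices.

For $c<1$, the hypothesis gives $e_v(\delta)<1$, and hence $\mu_v<\delta$. Every product in $e_v$ contains an index at least $v$, so $e_v(2^i\delta)\le4^{-i}e_v(\delta)$. Apply (2) with $v$ in place of $m$, $y=\beta$ and $\tau=0$, at each radius $2^i\delta$, $i\ge0$. The total failure probability is at most $2(Ac)^v$, which is at most $\eta^v$ for small $c$.

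The polynomial rate follows from (3). For $\beta=0$ and $B=0$, the inner supremum equals $\rho_v$, so Corollary 1 gives sharpness. ∎

**Proof of Theorem 3.** We use three events for the profiles, each with failure probability at most $\eta/3$.

*(a)* The element $\xi_\ell=(\widehat\Gamma_\ell-\Gamma_\ell,\widehat C_\ell-C_\ell)$ is centered Gaussian with $\mathbb E\|\xi_\ell\|^2\le2\kappa/n$. Diagonalizing its covariance gives $\mathbb E\exp\{n\|\xi_\ell\|^2/(8\kappa)\}\le\sqrt2$. Hence $\sqrt2\max_\ell\|\xi_\ell\|\le\tau_n$ with probability at least $1-\eta$.

On this event, each estimated residual is within $\tau_n$ of its population value, uniformly over $\mathcal B$. Thus $\Theta(\Gamma)\subseteq\widehat\Theta$. For $B_1,B_2\in\widehat\Theta$, we have $|\langle C_\ell,(B_1-B_2)/2\rangle|\le2\tau_n$ for at least $m$ indices. Now apply (4).

*(b)* Reveal the profiles to the estimator. Fix the law of $E_i$, and let $\nu_i\sim N(0,1)$ be independent of $E_i$. The data can then be simulated from one observation of $N(\sqrt{\kappa n}\,\Gamma,I_L)$. Proposition 1 and Corollary 1 give the lower bound $c\delta_*$. It remains to prove the lower bound

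$$
\delta=c_0\min\big\{1,\ L/\big(m\sqrt{n\log(2m)}\big)\big\}
$$

for a small constant $c_0\le\mu_1$.

Put $q=\min\{m,\lfloor s/2\rfloor\}\ge\eta m/3$. Let $J$ index the $m+2q$ smallest values of $|g_{\ell1}|$, so that $|J|\le\min\{3m,(1-\eta)L\}$. With probability at least $1-\eta/3$,

$$
\max_{\ell\in J}|g_{\ell1}|\le Am/L .
$$

When $m/L$ is below a small constant, this follows from the lower density bound and Chebyshev's inequality for a binomial count. Otherwise it follows from $\mathbb P(\#\{\ell:|g_{\ell1}|>t\}>\eta L)\le1/(\eta t^2)$.

We compare $B=\delta\varphi_1$ with $B=-\delta\varphi_1$. Write $a_\ell=\sqrt{\kappa n}\,\delta g_{\ell1}$. There are $2(s-q)$ indices outside $J$. Under both hypotheses, set $\sqrt{\kappa n}\,\Gamma_\ell=a_\ell$ on half of them and $-a_\ell$ on the other half. This uses at most $s-q$ invalid instruments.

Fix a real Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Put $\chi_\Omega(x)=\Omega\chi(\Omega x)$ for $\Omega\ge1$. For $\ell\in J$, let $d_\ell=\chi_\Omega(\cdot-a_\ell)-\chi_\Omega(\cdot+a_\ell)$. Its positive and negative parts have a common mass $t_\ell\le A\Omega|a_\ell|$. Under the two hypotheses, draw $\sqrt{\kappa n}\,\Gamma_\ell$ independently from

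$$
\frac{\boldsymbol\delta_{a_\ell}+(d_\ell)_-}{1+t_\ell}\qquad\text{and}\qquad\frac{\boldsymbol\delta_{-a_\ell}+(d_\ell)_+}{1+t_\ell},
$$

respectively, where $\boldsymbol\delta_a$ is a point mass.

After convolution with the standard normal density $\phi$, these laws have total variation distance at most $\|\phi-\phi*\chi_\Omega\|_1\le Ae^{-\Omega^2/4}$. The last inequality follows from $\|f\|_1\le A(\|\hat f\|_2+\|\hat f'\|_2)$, since the relevant transform vanishes on $[-\Omega,\Omega]$.

Choose $\Omega=A\sqrt{\log(2m)}$ so that these distances sum to at most $1/10$. Then choose $c_0$ so that $\sum_{\ell\in J}t_\ell\le q/10$. By Markov's inequality, each prior exceeds the budget $s$ with probability at most $1/10$. The two worst-case testing errors over admissible parameters therefore sum to at least $7/10$. Since the two effects are $2\delta$ apart, (b) follows. ∎

## Appendix B. Auxiliary Lemmas

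Throughout this appendix, $g\in\mathbb R^d$ has law $P$. Its projections onto at most four orthonormal directions satisfy the density bounds of Assumption 1. Let $W=\operatorname{diag}(w_1,\dots,w_d)$ with $1\ge w_1\ge\dots\ge w_d>0$. Write $e_j(S)$ for the $j$th elementary symmetric polynomial of the eigenvalues of $S$, and define $\Psi_k$ using $e_j=e_j(W)$. No constant depends on $d$.

Let $\gamma_W=N(0,W)$ and $\zeta\sim N(0,I_d)$. For $x\ne0$, put $\theta=x/|x|$ and $\Pi_x=I-\theta\theta^\top$. For $\sigma>0$ and a matrix $G$ with rows $g_1,\dots,g_j$, define

$$
\psi(t)=\sigma^{-1}e^{-t^2/(2\sigma^2)},\qquad
\Delta(G)=\det(GWG^\top+\sigma^2I),\qquad
V(G)=(W^{-1}+\sigma^{-2}G^\top G)^{-1}.
$$

Deleting rows increases $V(G)$. As $\sigma\downarrow0$, it decreases to $V^0(G)=W^{1/2}\Pi W^{1/2}$, where $\Pi$ is the orthogonal projection onto $\ker(GW^{1/2})$.

Let $\bar x$ minimize $q(x)=x^\top W^{-1}x+|Gx-y|^2/\sigma^2$. Completing the square gives $q(x)=q(\bar x)+(x-\bar x)^\top V^{-1}(x-\bar x)$. Hence, for $f\ge0$,

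$$
\int f(x)\prod_{i\le j}\psi(g_i^\top x-y_i)\,d\gamma_W(x)=\Delta^{-1/2}e^{-q(\bar x)/2}\,\mathbb E_\zeta f(\bar x+V^{1/2}\zeta). \tag{6}
$$

We use two further elementary facts. First, $\mathbb E|\zeta_1|^k\ge(c\sqrt k)^k$. Second, $\det(GWG^\top)$ is a nonnegative quadratic form in each row. For independent $N(0,S)$ rows, the Cauchy–Binet formula gives

$$
\mathbb E\det(GWG^\top)=j!\,e_j(W^{1/2}SW^{1/2}). \tag{7}
$$

**Lemma 1.** *Let $x\ne0$ and $y\in\mathbb R$.*

*(i) The measure $|x|\psi(g^\top x-y)P(dg)$ has mass at most $A$ and second moment matrix at most $AI$. If $y=0$, this matrix is also at most $A(\Pi_x+\sigma^2|x|^{-2}\theta\theta^\top)$.*

*(ii) If $|x|\ge\sigma$, then $z(x):=\mathbb E\psi(g^\top x)\ge c/|x|$. Moreover, for $P_x(dg)=\psi(g^\top x)P(dg)/z(x)$ and every nonnegative quadratic form $Q$,*

$$
\int Q^{-1/4}\,dP_x\le A\{\mathbb EQ(\Pi_x\zeta)\}^{-1/4}.
$$

*Proof.* Write $a=g^\top\theta$ and $b=g^\top u$, where $u\perp\theta$ is a unit vector. Their joint density satisfies $(1+a^2+b^2)f(a,b)\le\kappa(1+|b|)^{-3}$. Also

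$$
\int\psi(|x|a-y)\,da=\frac{\sqrt{2\pi}}{|x|},\qquad\int a^2\psi(|x|a)\,da=\frac{\sqrt{2\pi}\,\sigma^2}{|x|^3}.
$$

These bounds give (i), since $(t_1a+t_2b)^2\le2t_1^2a^2+2t_2^2b^2$. For $d=1$, use the one-dimensional density instead. Integrating over $|a|\le1/\kappa$ gives the lower bound on $z(x)$.

Uniformly in $t$, we have $\int|t+b|^{-1/2}(1+|b|)^{-3}db\le A$. Hence $\int|g^\top u|^{-1/2}dP_x\le A|\Pi_xu|^{-1/2}$ for every vector $u$.

Write $Q(g)=\sum_i(g^\top u_i)^2$ and $\bar Q=\mathbb EQ(\Pi_x\zeta)=\sum_i|\Pi_xu_i|^2$. We may assume $\bar Q>0$. Discard the terms with $\Pi_xu_i=0$. Jensen's inequality gives

$$
\Big(\frac{Q(g)}{\bar Q}\Big)^{-1/4}\le\sum_i\frac{|\Pi_xu_i|^2}{\bar Q}\Big(\frac{|g^\top u_i|}{|\Pi_xu_i|}\Big)^{-1/2}.
$$

Integration proves (ii). ∎

**Lemma 2.** *Let $G$ have $m$ independent rows with law $P$. For fixed $y\in\mathbb R^m$ and $t>0$,*

$$
\mathbb P\big(\exists u:\ |u|\ge1,\ u^\top W^{-1}u\le8,\ \|Gu-y\|_\infty\le t\big)\le A^m\Psi_k(t)^{1/2}
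$$

*with $k=m$. If $y=0$, the bound also holds with $k=m+1$.*

*Proof.* Take $\sigma=t\sqrt m$ and define

$$
F(G)=\Delta(G)^{1/2}\int|x|^k\prod_{i\le m}\psi(g_i^\top x-\sqrt m\,y_i)\,d\gamma_W(x).
$$

Use (6) with $\sqrt m\,y$ in place of $y$. On the stated event, $q(\sqrt m\,u)\le9m$. Thus $q(\bar x)\le9m$ and $|\sqrt m\,u-\bar x|^2\le9m\|V\|_{op}$. It follows that $|\bar x|\ge\sqrt m/2$ or $\|V\|_{op}\ge1/36$. By convexity and symmetry,

$$
F(G)\ge e^{-9m/2}\max\big\{|\bar x|^k,\ \|V\|_{op}^{k/2}\,\mathbb E|\zeta_1|^k\big\}\ge c^mm^{k/2}. \tag{8}
$$

We now bound $\mathbb EF$. Put $S_x=I$ if $k=m$, and $S_x=\Pi_x+\sigma^2|x|^{-2}\theta\theta^\top$ if $k=m+1$. Expand

$$
\Delta(G)=\sum_{J\subseteq\{1,\dots,m\}}\sigma^{2(m-|J|)}\det(G_JWG_J^\top).
$$

Integrate one row at a time against the measures of Lemma 1(i). By (7) and $\binom mjj!\le m^j$, the integral of $\Delta$ is at most

$$
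A^mm^m\sum_{j=0}^mt^{2(m-j)}e_j(W^{1/2}S_xW^{1/2}).
$$

The product of these measures has mass at most $A^m$. The Cauchy–Schwarz inequality therefore gives

$$
(\mathbb EF)^2\le A^mm^m\sum_{j=0}^mt^{2(m-j)}\int|x|^{2(k-m)}e_j(W^{1/2}S_xW^{1/2})\,d\gamma_W(x).
$$

For $k=m$, the sum is $\Psi_m(t)$. For $k=m+1$, summing principal minors gives

$$
|x|^2e_j(W^{1/2}S_xW^{1/2})\le\sum_{|I|=j}\Big(\prod_{i\in I}w_i\Big)\Big(\sum_{i\notin I}x_i^2+\sigma^2\Big).
$$

The right side has integral $(j+1)e_{j+1}+mt^2e_j$, so the sum is at most $4m\Psi_{m+1}(t)$.

In both cases, $\mathbb EF\le A^mm^{k/2}\Psi_k(t)^{1/2}$. Markov's inequality and (8) finish the proof. ∎

**Lemma 3.** *There is $D=D(\kappa,\eta)$ with the following property. If $w_1=1$, $\operatorname{tr}W>Dm$, and $G$ has $m$ independent rows with law $P$, then $V^0_{11}(G)\ge1/2$ with probability at least $1-\eta$.*

*Proof.* Let $0\preceq S\preceq I$ with $\operatorname{tr}S\ge6$, and let $|u|\le1$. We first show that

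$$
\mathbb E\frac{(g^\top u)^2}{g^\top Sg}\le\frac A{\operatorname{tr}S}. \tag{9}
$$

Assign the eigenvalues of $S$ successively to the lightest of three groups. Each group then has sum at least $\operatorname{tr}S/3-1\ge\operatorname{tr}S/6$. From group $i$, draw an eigenvector $u_i$ with probability proportional to its eigenvalue. Jensen's inequality bounds $1/(g^\top Sg)$ by $6/\operatorname{tr}S$ times the average of $1/\sum_{i\le3}(g^\top u_i)^2$. The span of $u,u_1,u_2,u_3$ has dimension $k\in\{3,4\}$, and

$$
\int_{\mathbb R^k}\frac{|z|^2}{z_1^2+z_2^2+z_3^2}(1+|z|)^{-5}dz<\infty .
$$

This proves (9).

Now add the rows of $G$ one at a time, starting from $V^0=W$. A new row $g$ changes the current matrix $S$ to $S-Sgg^\top S/(g^\top Sg)$. The trace falls by at most one at each step, so it stays above $(D-1)m$. For $D\ge7$, inequality (9) bounds the expected decrease in the $(1,1)$ entry by $A/\{(D-1)m\}$. Thus $\mathbb E\{1-V^0_{11}(G)\}\le A/(D-1)$. Markov's inequality proves the claim for large $D$. ∎

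**Lemma 4.** *Let $M=\lfloor(1+\eta)m\rfloor$, $w_1=1$ and $\operatorname{tr}W\le Dm$, with $D$ as in Lemma 3. There are $H,\varepsilon>0$, depending only on $\kappa$ and $\eta$, with the following property. If $e_{M+1}\ge(Hm/L)^{2M}$, then, with probability at least $1-\eta$, some $m$ of $L$ independent draws from $P$ form a matrix $G$ with $V^0_{11}(G)\ge\varepsilon$.*

*Proof.* Fix $\sigma\in(0,1]$. No constant below depends on $\sigma$. The set

$$
\mathcal X=\big\{x:\ \sqrt M\le x_1\le2\sqrt M,\ \textstyle\sum_{i\ge2}x_i^2\le2DM\big\}
$$

has $\gamma_W(\mathcal X)\ge c^M$, by independence and Markov's inequality. Draw $x$ from $\gamma_W$ conditioned on $\mathcal X$, and then draw $M$ independent rows from $P_x$. Call this the planted law, and denote it by $\mathbb P_*$.

Let $f_j$ be the density of any $j$ planted rows with respect to $P^{\otimes j}$. Lemma 1(ii), identity (6) and the Gaussian tail bound give

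$$
\begin{aligned}
f_j(G)&=\frac1{\gamma_W(\mathcal X)}\int_{\mathcal X}z(x)^{-j}\prod_{i\le j}\psi(g_i^\top x)\,d\gamma_W(x)\\
&\le A^MM^{j/2}\Delta(G)^{-1/2}\exp\{-M/(2V_{11}(G))\}.
\end{aligned} \tag{10}
$$

*Step 1: planted rows have large $V_{11}$.* Apply (6) with $f(x)=|x_1|^M$ and $y=0$, and average over $G\sim P^{\otimes M}$. Since $z(x)\le A/|x|$,

$$
(c\sqrt M)^M\,\mathbb E\big[\Delta^{-1/2}V_{11}^{M/2}\big]\le\int|x_1|^Mz(x)^Md\gamma_W(x)\le A^M .
$$

Combining this with (10) gives, for small $\varepsilon$,

$$
\mathbb P_*(V_{11}\le\varepsilon)\le\Big(A\sup_{0<a\le\varepsilon}a^{-1/2}e^{-1/(2a)}\Big)^M\le\eta/3. \tag{11}
$$

*Step 2: a fractional moment of $f_j$.* Let $1\le j\le M$. Apply Lemma 1(ii) to each row in turn, and then use (7). This yields

$$
\int\det(GWG^\top)^{-1/4}dP_x^{\otimes j}\le A^j\{j!\,e_j(\Pi_xW\Pi_x)\}^{-1/4}.
$$

Eigenvalue interlacing gives

$$
e_j(\Pi_xW\Pi_x)\ge e_j(\operatorname{diag}(w_2,\dots,w_d))\ge e_{j+1}/\operatorname{tr}W .
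$$

By Newton's inequalities, the sequence $(e_i)$ is log-concave. Since $e_1\ge1$, we have $e_{j+1}\ge e_{M+1}^{j/M}\ge(Hm/L)^{2j}$. Using (10), $M^j/j!\le e^M$ and $\operatorname{tr}W\le DM$, we obtain

$$
\mathbb E_*f_j^{1/2}\le A^M\{L/(Hm)\}^{j/2}. \tag{12}
$$

The constant $A$ does not depend on $H$.

*Step 3: resampling.* Create an array of $L+M$ rows. On a uniformly chosen set $S$ of $M$ positions, use planted rows. Elsewhere, use independent draws from $P$. The array has density

$$
\Lambda=\binom{L+M}M^{-1}\sum_{|T|=M}f_M(G_T)
$$

with respect to $P^{\otimes(L+M)}$. Hence $\mathbb P_*(\Lambda\le\eta/3)\le\eta/3$.

Given the array, draw $S'$ independently of $S$, with probability proportional to $f_M(G_{S'})$. This is the conditional law of $S$. Thus $G_{S'}$ has the planted law, and (11) applies to it.

For $J\subseteq S$ with $|J|=j$, let $\Lambda_J$ be the part of $\Lambda$ contributed by sets with $T\cap S=J$. At most a fraction $(M/L)^j$ of all $M$-sets contain $J$. Integrating out the rows outside $S$ gives

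$$
\mathbb E_*(\Lambda_J\mid S,G_S)\le(M/L)^jf_j(G_J).
$$

The conditional probability that $S'\cap S=J$ is $\Lambda_J/\Lambda$. On $\{\Lambda>\eta/3\}$, this is at most $(3\Lambda_J/\eta)^{1/2}$. Conditional Jensen's inequality, (12) and $M\le2m$ imply

$$
\mathbb P_*\big(|S\cap S'|>M-m,\ \Lambda>\eta/3\big)\le(3/\eta)^{1/2}\sum_{j>M-m}\binom MjA^M(2/H)^{j/2}.
$$

Every integer $j>M-m$ satisfies $j>\eta m\ge\eta M/2$. For a sufficiently large $H$, the right side is therefore at most $\eta/3$ for all $M\ge1$.

With probability at least $1-\eta$, we thus have $|S'\setminus S|\ge m$ and $V_{11}(G_{S'})>\varepsilon$. Deleting rows increases $V_{11}$, so some $m$ rows outside $S$ satisfy $V_{11}>\varepsilon$. The rows outside $S$ are exactly $L$ independent draws from $P$.

Finally, the event that these $L$ draws contain such a subset decreases as $\sigma\downarrow0$. There are finitely many subsets, so its limit implies $V^0_{11}\ge\varepsilon$ for one of them. ∎

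## References

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. Math.* 194, 795–815.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38, 100–145.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. Math.* 194, 475–495.

Guédon, O., Litvak, A. E., Tatarko, K. and Vritsiou, B.-H. (2026). On random diameters of convex bodies. arXiv:2609.24131.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Stat. Soc. B* 85, 959–985.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* 80, 793–815.

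Halder, V., Reiffers-Masson, A., Aïssa-El-Bey, A. and Thoppe, G. (2025). Robustness to sparse adversarial corruption in arbitrary linear measurements: beyond exact recovery. arXiv:2510.24215.

Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.* 374, 8691–8713.

Kabluchko, Z. and Zaporozhets, D. (2014). Random determinants, mixed volumes of ellipsoids, and zeros of Gaussian random fields. *J. Math. Sci.* 199, 168–173.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* 111, 132–144.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory* 71.

Li, T., Fan, E., Li, T. and Zhu, H. (2026). Causal inference in biomedical imaging via functional linear structural equation models. arXiv:2601.20610.

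Liang, X., Sanderson, E. and Windmeijer, F. (2022). Selecting valid instrumental variables in linear models with multiple exposure variables: adaptive Lasso and the median-of-medians estimator. arXiv:2208.05278.

Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

Mourtada, J. (2026). Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071.

Penn, J., Gunderson, L. M., Bravo-Hermsdorff, G., Silva, R. and Watson, D. S. (2024). BudgetIV: optimal partial identification of causal effects with mostly invalid instruments. arXiv:2411.06913.

Shmalo, Y. (2026). Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.

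Wang, Y. (2014). Random matrices and erasure robust frames. arXiv:1403.5969.

Wang, Y., Li, C., Yu, S. and Wang, L. (2026). Causal learning with invalid instruments for high-dimensional imaging responses. arXiv:2611.13187.
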